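# The Root-Unroot Density Estimator without Poissonization or Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the adaptation theorem of Brown, Cai, Zhang, Zhao and Zhou for the root-unroot block thresholding density estimator. The theorem concerns densities that are bounded away from zero and lie in a periodic Besov ball $B^\alpha_{p,q}$, where $p\ge1$, $(2\alpha^2-\alpha/3)/(1+2\alpha)>1/p$, and the wavelet has regularity at least $\alpha$. It gives the rate $n^{-2\alpha/(1+2\alpha)}$ in squared Hellinger distance, with an extra logarithmic factor when $p<2$. The estimator, its threshold, the range of parameters and the rates are all unchanged here.

The proof rests on one observation. If the multinomial bin counts are clipped near their means, then twice their centered square roots form a sub-Gaussian vector with variance proxy $9/8$. This follows from a martingale calculation at fixed sample size, and it replaces Poissonization, quantile coupling and de-Poissonization. The same rates follow for integrated squared error. For $p\ge2$, the Hellinger bound extends to every $\alpha\ge1/6$ not exceeding the regularity of the wavelet.

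**Keywords:** Besov space; Block thresholding; Density estimation; Martingale; Root transform; Sub-Gaussian vector.

**AMS Subject Classification:** Primary 62G07; Secondary 62G20, 60E15.

## 1 Introduction

The root-unroot method estimates a density by smoothing the square roots of a fine histogram and squaring the result. Brown, Cai, Zhang, Zhao and Zhou (2010), cited below as BCZZZ, took as the smoother the BlockJS rule of Cai (1999). They proved that the resulting estimator adapts over a range of Besov balls of densities bounded away from zero. Wavelet thresholding for densities had been studied earlier by Donoho et al. (1996), and block rules by Hall, Kerkyacharian and Picard (1998) and Chicken and Cai (2005). An attraction of the BCZZZ estimator is that its threshold is the explicit constant used in Gaussian regression.

That explicit constant is also the source of difficulty in the analysis. The root counts are neither independent nor Gaussian, and a tail bound with unspecified constants is of no use against a fixed threshold. BCZZZ first make the sample size Poisson. They then couple each count to a normal variable by the inequality of Komlós, Major and Tusnády (1975), and follow the coupling errors through the wavelet transform and the thresholding rule. Further arguments deal with normalization and with the return to a fixed sample size. The related work of Brown, Cai and Zhou (2010) on exponential families also relies on coupling, and we know of no earlier proof of the theorem that avoids it.

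Our approach is to bound the moment generating function of the noise directly. Near the mean $\mu$ of a count $Q$, the function $2\sqrt{Q+1/4}$ has slope about $\mu^{-1/2}$, while an observation falls in the corresponding bin with probability $\mu/n$. In a martingale variance calculation these two factors cancel. Clipping the counts makes the slope bound hold everywhere and yields a sub-Gaussian inequality with a nearly sharp constant. The clipping is a device of the proof and does not alter the estimator.

The tools we use are known. The martingale estimate is of the type due to Bennett (1962) and Freedman (1975); see McDiarmid (1998) for its use with functions of independent variables. We pass from linear to quadratic forms by Gaussian averaging, as in Hsu, Kakade and Zhang (2012). Our inequality for one block is a pathwise variant of Lemma 5 of BCZZZ. Chesneau, Fadili and Starck (2010) also analyze BlockJS under a general tail condition on the noise, imposed at a quarter of the threshold. The mean-matching expansion and the final summation over resolution levels follow BCZZZ and Cai (1999). The contribution of this paper is the clipped decomposition in Proposition 1 and the short proof that it permits. All probabilistic estimates are proved below. We quote only standard facts about wavelets and Besov spaces, on which the original proof depends as well.

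Section 2 states the decomposition of the root counts, and Section 3 recalls the estimator. The risk bounds are stated in Section 4 and proved in Section 5.

## 2 The root transform at fixed sample size

Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,1]$. For $i=1,\dots,T$, let $Q_i$ be the number of observations in $I_i=[(i-1)/T,i/T)$, and put

$$\pi_i=\int_{I_i}f,\qquad \mu_i=n\pi_i,\qquad Y_i=\sqrt{Q_i+\tfrac14}.$$

We write $\|\cdot\|$ for the Euclidean norm of a vector.

**Proposition 1** *Suppose that $\mu_i\ge1$ for all $i$. Then*

$$Y_i=\sqrt{\mu_i}+\tfrac12Z_i+R_i,\qquad i=1,\dots,T, \tag{1}$$

*where the random vectors $Z$ and $R$ satisfy, for an absolute constant $C$,*

$$E\,e^{\langle a,Z\rangle}\le e^{\frac9{16}\|a\|^2}\quad\text{for all }a\in\mathbb R^T, \tag{2}$$

$$E\|R\|^2\le C\Big(\frac1n+\sum_{i=1}^T\mu_i^{-3}\Big). \tag{3}$$

**Remark 1** A standard normal vector satisfies (2) with $1/2$ in place of $9/16$, and the BlockJS threshold leaves room for this loss. When $T\asymp n^{3/4}$ and $f$ is bounded below, the right side of (3) is bounded. The remainder then costs only $O(1/n)$ in risk, so no tail estimate for it is needed.

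## 3 Wavelets and the estimator

Identify $[0,1]$ with the circle. Let $\phi,\psi$ be compactly supported orthonormal father and mother wavelets with $\int\phi=1$. Assume that $\psi$ is $r$-regular for some $r\ge1$, meaning that it has $r$ continuous derivatives and $r$ vanishing moments. Let $\phi_{j,k},\psi_{j,k}$, $1\le k\le2^j$, be the periodized functions, and fix a primary level $j_0$. We shall use the standard properties

$$\sum_k\phi_{j,k}\equiv2^{j/2},\qquad \sum_k\big(|\phi_{j,k}|+|\psi_{j,k}|\big)\le C2^{j/2}. \tag{4}$$

Take $T=2^J\asymp n^{3/4}$ with $J>j_0$, and put $m=n/T\asymp n^{1/4}$. Let $V_J$ be the span of the $\phi_{J,i}$. The discrete wavelet transform $W$ is the orthogonal matrix that converts coordinates in this basis to wavelet coordinates. Thus $u=n^{-1/2}WY$ is the wavelet coefficient vector of

$$\check g=n^{-1/2}\sum_{i=1}^TY_i\,\phi_{J,i}.$$

The block length $L$ is $\log n$ rounded to a positive integer; only $L/\log n\to1$ will be used. Each level $j_0\le j<J$ is cut into consecutive blocks $B$ of length $L$, the last of which may be shorter. On each block set

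$$\hat\theta_B=\Big(1-\frac{\tau^2}{\|u_B\|^2}\Big)_+u_B,\qquad \tau^2=\frac{\lambda_*L}{4n}, \tag{5}$$

with $\hat\theta_B=0$ if $u_B=0$. Here $\lambda_*=4.50524\ldots$ solves $\lambda-\log\lambda=3$. The $2^{j_0}$ father coefficients are left unchanged.

Let $\hat g\in V_J$ be the function with the resulting coefficients. The two estimators of BCZZZ are

$$\hat f=\hat g^{\,2}\qquad\text{and}\qquad\tilde f=\hat g^{\,2}/\|\hat g\|_2^2,$$

and $f_*$ will stand for either one. Thresholding preserves the integral and does not increase the $L^2$ norm, so

$$0<(nT)^{-1/2}\sum_iY_i=\int\check g=\int\hat g\le\|\hat g\|_2\le\Big(1+\frac T{4n}\Big)^{1/2}. \tag{6}$$

In particular $\tilde f$ is well defined.

## 4 Theoretical properties

For $\alpha>0$, $1\le p\le\infty$ and $0<q\le\infty$, let $B^\alpha_{p,q}$ be the Besov space on the circle. As in BCZZZ, it may be normed through the coefficients in any wavelet basis of regularity greater than $\alpha$. For $M,\epsilon>0$, let $F^\alpha_{p,q}(M,\epsilon)$ consist of the densities $f\ge\epsilon$ whose Besov norm is at most $M$. Put

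$$\Delta_n=\begin{cases}n^{-\frac{2\alpha}{1+2\alpha}},&p\ge2,\\[2pt] n^{-\frac{2\alpha}{1+2\alpha}}(\log n)^{\frac{2-p}{p(1+2\alpha)}},&1\le p<2.\end{cases}$$

From now on, constants $C$ may depend on the parameters of the class, on the wavelet basis and on the rules for choosing $T$ and $L$. They never depend on $n$ or $f$.

The following is Theorem 1 of BCZZZ.

**Theorem 1** *Suppose that $\psi$ is $r$-regular, $\alpha\le r$, $p\ge1$ and*

$$\frac{2\alpha^2-\alpha/3}{1+2\alpha}>\frac1p. \tag{7}$$

*Then, for both $f_*=\hat f$ and $f_*=\tilde f$,*

$$\sup_{f\in F^\alpha_{p,q}(M,\epsilon)}E\big\|\sqrt{f_*}-\sqrt f\big\|_2^2\le C\Delta_n. \tag{8}$$

We deduce it from an oracle inequality that requires no smoothness. Write $g=\sqrt f$, let $\theta_{j,k}=\langle g,\psi_{j,k}\rangle$, and let $\theta_B$ collect these coefficients over a block $B$. Define

$$\bar g=\sum_{i=1}^T\sqrt{\pi_i}\,\phi_{J,i}.$$

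**Theorem 2** *For every density $f\ge\epsilon$ on $[0,1]$,*

$$E\big\|\sqrt{f_*}-g\big\|_2^2\le C\Big\{\sum_B\min\Big(\|\theta_B\|^2,\frac Ln\Big)+\|\bar g-g\|_2^2+\frac1n\Big\}. \tag{9}$$

Two consequences come with little extra work. The first is Corollary 1 of BCZZZ, and the second enlarges their range of $\alpha$. Neither is needed for Theorem 1.

**Corollary 1** *Under the assumptions of Theorem 1, $E\|f_*-f\|_2^2\le C\Delta_n$ uniformly over $F^\alpha_{p,q}(M,\epsilon)$.*

**Corollary 2** *If $p\ge2$, then (8) holds for every $\alpha$ with $1/6\le\alpha\le r$, whether or not (7) is satisfied.*

### 4.1 Outline of the argument

Proposition 1 splits the noise into a sub-Gaussian part and a negligible remainder. Beyond its oracle risk, a block pays only for the remainder and for the amount by which its sub-Gaussian noise exceeds the threshold. By (2), the second cost is $O(n^{-1}e^{-4L/5})$. There are only $O(n^{3/4})$ blocks and $4/5>3/4$, which gives Theorem 2. Theorem 1 is then a deterministic calculation.

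## 5 Proofs

### 5.1 Clipping and the proof of Proposition 1

Let $\delta=1/45$. For real $x$, let $[x]_i$ be the point of $[(1-\delta)\mu_i,(1+\delta)\mu_i]$ nearest to $x$. Define

$$h_i(x)=2\sqrt{[x]_i+\tfrac14},\qquad Z_i=h_i(Q_i)-Eh_i(Q_i),$$

and let (1) define $R_i$. The function $h_i$ is Lipschitz with constant $\ell_i=((1-\delta)\mu_i)^{-1/2}$, and it varies only on an interval of length $2\delta\mu_i$. Hence

$$|Z_i|\le2\delta\mu_i\ell_i=\frac1{22\,\ell_i},\qquad\pi_i\ell_i^2=\frac{45}{44\,n}. \tag{10}$$

*Proof of (2).* If $|a_i|\ell_i>1/11$, then (10) gives $a_iZ_i\le a_i^2/2$ for every outcome. Such coordinates can be taken out of the expectation, so we may assume that $|a_i|\ell_i\le1/11$ for all $i$.

Let $S=\sum_ia_ih_i(Q_i)$ and $\mathcal F_t=\sigma(X_1,\dots,X_t)$. Then

$$\langle a,Z\rangle=\sum_{t=1}^nD_t,\qquad D_t=E(S\mid\mathcal F_t)-E(S\mid\mathcal F_{t-1}).$$

Fix $t$, and let $Q'$ be the vector of counts with $X_t$ omitted. We have

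$$S=\sum_ia_ih_i(Q_i')+\sum_ia_i\{h_i(Q_i'+1)-h_i(Q_i')\}\,1\{X_t\in I_i\}.$$

By independence, a function of $Q'$ has the same conditional expectation given $\mathcal F_t$ as given $\mathcal F_{t-1}$. Therefore $D_t=U_t-E(U_t\mid\mathcal F_{t-1})$, where

$$U_t=\sum_ic_{t,i}\,1\{X_t\in I_i\},\qquad c_{t,i}=a_i\,E\{h_i(Q_i'+1)-h_i(Q_i')\mid\mathcal F_{t-1}\}.$$

The $c_{t,i}$ are $\mathcal F_{t-1}$-measurable, and $|c_{t,i}|\le|a_i|\ell_i\le1/11$.

For $|x|\le1/11$ we have $e^x-1-x\le\frac12e^{1/11}x^2\le\frac{11}{20}x^2$. Using $\log y\le y-1$ and then (10),

$$\log E(e^{D_t}\mid\mathcal F_{t-1})\le E(e^{U_t}-1-U_t\mid\mathcal F_{t-1})\le\frac{11}{20}\sum_i\pi_ia_i^2\ell_i^2=\frac{9\|a\|^2}{16\,n}.$$

Conditioning successively for $t=n,\dots,1$ proves (2).

*Proof of (3).* We drop the index $i$. Since $Q$ is binomial, $Ee^{v(Q-\mu)}\le e^{\mu(e^v-1-v)}\le e^{\mu v^2}$ for $|v|\le1$. The choices $v=\pm\mu^{-1/2}$ give

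$$E(Q-\mu)^{2k}\le C_k\mu^k,\qquad k=1,2,\dots. \tag{11}$$

Put $\bar Y=h(Q)/2$. Then $R=(EY-\sqrt\mu)+(Y-\bar Y)-E(Y-\bar Y)$, so

$$ER^2\le(EY-\sqrt\mu)^2+E(Y-\bar Y)^2.$$

As $\bar Y\ge1/\ell$, we have $|Y-\bar Y|\le\ell\,|Q-\mu|\,1\{|Q-\mu|>\delta\mu\}$. By (11),

$$E(Y-\bar Y)^2\le\ell^2(\delta\mu)^{-6}E(Q-\mu)^8\le C\mu^{-3}.$$

For the bias, write $Y=\sqrt\mu\sqrt{1+\xi}$ with $\xi=(Q-\mu+\frac14)/\mu\ge-1$. The bound

$$\Big|\sqrt{1+x}-1-\frac x2+\frac{x^2}8-\frac{x^3}{16}\Big|\le Cx^4$$

holds on all of $[-1,\infty)$, because the ratio of the left side to $x^4$ is bounded near $0$, continuous elsewhere, and vanishes at infinity. The second and third central moments of $Q$ are $\mu(1-\pi)$ and $\mu(1-\pi)(1-2\pi)$. With (11), this gives

$$E\xi=\frac1{4\mu},\qquad E\xi^2=\frac1\mu-\frac1n+\frac1{16\mu^2},\qquad|E\xi^3|+E\xi^4\le\frac C{\mu^2}.$$

The terms in $1/\mu$ cancel, leaving $EY-\sqrt\mu=\sqrt\mu/(8n)+O(\mu^{-3/2})$. Thus $ER_i^2\le C(\mu_i/n^2+\mu_i^{-3})$, and (3) follows from $\sum_i\mu_i=n$. ∎

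### 5.2 A single block

**Lemma 1** *Let $Z$ satisfy (2) and let $z=WZ$. For any set $B$ of at most $L$ coordinates,*

$$E\,e^{\|z_B\|^2/3}\le2^{|B|}\qquad\text{and}\qquad E\big(\|z_B\|-\sqrt{\lambda_*L}\big)_+^2\le3e^{-4L/5}.$$

*Proof.* Since $W$ is orthogonal, $z_B$ also satisfies (2). Let $G$ be a standard normal vector in $\mathbb R^B$, independent of $Z$. Integrating in the two possible orders gives

$$E\,e^{\|z_B\|^2/3}=E\,e^{\sqrt{2/3}\,\langle G,z_B\rangle}\le E\,e^{\frac38\|G\|^2}=2^{|B|}.$$

For $x,y\ge0$ we have $(x-y)_+^2\le(x^2-y^2)_+\le3e^{(x^2-y^2)/3}$. The second expectation is therefore at most $3\cdot2^Le^{-\lambda_*L/3}$. Finally, $\lambda_*/3-\log2>1.5-0.7=4/5$. ∎

**Lemma 2** *Let $\tau>0$, let $\theta,e$ be vectors, and put $y=\theta+e$ and $\hat\theta=(1-\tau^2/\|y\|^2)_+\,y$. Then*

$$\|\hat\theta-\theta\|\le3\min(\|\theta\|,\tau)+2(\|e\|-\tau)_+.$$

*Proof.* If $\|y\|\le\tau$, then $\hat\theta=0$. Otherwise $\|\hat\theta-y\|=\tau^2/\|y\|$ and $\|\hat\theta\|=(\|y\|-\tau)(1+\tau/\|y\|)$. In both cases $\|\hat\theta-y\|\le\tau$ and $\|\hat\theta\|\le2(\|y\|-\tau)_+$. These two inequalities give, respectively,

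$$\|\hat\theta-\theta\|\le\tau+\|e\|\le2\tau+(\|e\|-\tau)_+$$

and

$$\|\hat\theta-\theta\|\le\|\theta\|+2(\|\theta\|+\|e\|-\tau)_+\le3\|\theta\|+2(\|e\|-\tau)_+.\qquad∎$$

### 5.3 Proof of Theorem 2

By (6) the loss is bounded. We may therefore take $n$ so large that $\epsilon m\ge1$ and $L\ge\frac{15}{16}\log n$. Then $\mu_i\ge\epsilon m\ge1$, and (3) gives

$$E\|R\|^2\le C(n^{-1}+Tm^{-3})\le C.$$

Let $g_J$ be the orthogonal projection of $g$ on $V_J$, and let $\theta$ be its vector of wavelet coefficients. By (1),

$$u=\theta+\frac z{2\sqrt n}+\rho,$$

where $z=WZ$ and $\rho$ is the coefficient vector of $\bar g-g_J+n^{-1/2}\sum_iR_i\phi_{J,i}$. Since $\bar g-g_J$ is orthogonal to $g-g_J$,

$$E\|\rho\|^2+\|g-g_J\|_2^2\le2\|\bar g-g\|_2^2+C/n. \tag{12}$$

Lemma 2 and the triangle inequality show that on every block

$$\|\hat\theta_B-\theta_B\|\le3\min(\|\theta_B\|,\tau)+n^{-1/2}\big(\|z_B\|-\sqrt{\lambda_*L}\big)_++2\|\rho_B\|.$$

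Square this, take expectations, and sum over the blocks, of which there are at most $T$. By Lemma 1, the middle terms contribute at most

$$Cn^{-1}Te^{-4L/5}\le Cn^{-1}Tn^{-3/4}\le C/n.$$

Lemma 1 with $|B|=1$ also shows that each coordinate of $z$ has bounded second moment. The $2^{j_0}$ father coefficients thus contribute at most $C/n+2E\|\rho\|^2$. By Parseval's identity and (12), $E\|\hat g-g\|_2^2$ is bounded by the right side of (9).

It remains to unroot and normalize. Since $g\ge0$ and $\|g\|_2=1$,

$$\big\|\sqrt{\hat f}-g\big\|_2\le\|\hat g-g\|_2,\qquad\big\|\sqrt{\tilde f}-\sqrt{\hat f}\big\|_2=\big|1-\|\hat g\|_2\big|\le\|\hat g-g\|_2.$$

Hence $\|\sqrt{f_*}-g\|_2\le2\|\hat g-g\|_2$ for both estimators. ∎

### 5.4 Proof of Theorem 1

We use three standard facts, valid for $\alpha>0$ and $1\le p\le\infty$.

1. $B^\alpha_{p,q}$ embeds in $B^\alpha_{p,\infty}$, which embeds in the Hölder space $C^d$ if $0<d<\min(1,\alpha-1/p)$. See Triebel (1992).

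2. If $\Phi\in C^\infty(\mathbb R)$ and $\Phi(0)=0$, then $f\mapsto\Phi\circ f$ maps bounded subsets of $B^\alpha_{p,\infty}\cap L^\infty$ to bounded subsets of $B^\alpha_{p,\infty}$. See Runst (1986), or Bahouri, Chemin and Danchin (2011, Theorem 2.87). The periodic case follows from that of the line by a smooth cutoff.

3. If $\psi$ is orthogonal to all polynomials of degree at most $\alpha$, then
$$\Big(\sum_k|\langle g,\psi_{j,k}\rangle|^p\Big)^{1/p}\le C2^{-j(\alpha+1/2-1/p)}\|g\|_{B^\alpha_{p,\infty}},$$
with a maximum on the left when $p=\infty$. See Cohen (2003, Chapter 3). This covers all $\alpha\le r$, including $\alpha=r$, because a compactly supported orthonormal wavelet of class $C^r$ is orthogonal to polynomials of degree at most $r$ (Daubechies 1992, Corollary 5.5.2).

Set

$$d=\frac{4\alpha}{3(1+2\alpha)}<1.$$

Condition (7) says exactly that $d<\alpha-1/p$. By the first fact, the densities in the class are uniformly bounded. Apply the second fact with $\Phi(x)=\sqrt x$ for $x\ge\epsilon$. It shows that $g$ ranges over a bounded subset of $B^\alpha_{p,\infty}$, and hence of $C^d$. We now bound the first two terms in (9).

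*The discretization term.* By (4),

$$\bar g(x)-g(x)=\sum_i\big(\sqrt{T\pi_i}-g(x)\big)\,T^{-1/2}\phi_{J,i}(x). \tag{13}$$

By the mean value theorem, $\sqrt{T\pi_i}$ is a value of $g$ on the closure of $I_i$. Also $\phi_{J,i}(x)=0$ unless $x$ lies within $C/T$ of $I_i$. Using (4) again,

$$\|\bar g-g\|_\infty\le CT^{-d},\qquad\text{so}\qquad\|\bar g-g\|_2^2\le Cn^{-3d/2}=Cn^{-\frac{2\alpha}{1+2\alpha}}. \tag{14}$$

*The sum over blocks.* The third fact gives

$$\|\theta_{j,\cdot}\|_p\le C2^{-js},\qquad s=\alpha+\tfrac12-\tfrac1p>0.$$

If $p>2$, Hölder's inequality shows that the same statement holds with $p=2$ and $s=\alpha$. So assume $1\le p\le2$.

Level $j$ has at most $2^j/L+1$ blocks, and thus contributes at most $(2^j+L)/n$ to the sum. We also have $\min(x^2,L/n)\le x^p(L/n)^{1-p/2}$ and $\|\theta_B\|\le\|\theta_B\|_p$, so the level contributes at most $C(L/n)^{1-p/2}2^{-jsp}$. Use the first bound below a level $K$ and the second from $K$ on:

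$$\sum_B\min\Big(\|\theta_B\|^2,\frac Ln\Big)\le\frac{2^K+KL}n+C\Big(\frac Ln\Big)^{1-p/2}2^{-Ksp}. \tag{15}$$

Choose $K$ with

$$2^K\asymp n^{\frac1{1+2\alpha}}L^{\frac{2-p}{p(1+2\alpha)}}.$$

Since $1+sp=p(1+2\alpha)/2$, both terms on the right of (15) are of order $2^K/n\asymp\Delta_n$. Substituting (14) and (15) in (9) proves Theorem 1. ∎

### 5.5 Proofs of the corollaries

*Proof of Corollary 1.* As in BCZZZ, we show that the estimator is bounded except on a very unlikely event. Let

$$A=\Big\{\max_i|Y_i-\sqrt{\mu_i}|\le m^{1/4}\Big\}.$$

We have $|Y_i-\sqrt{\mu_i}|\le|Q_i-\mu_i+\frac14|/\sqrt{\mu_i}$. For large $n$, (11) therefore gives $P(A^c)\le C_kTm^{-k/2}$ for every $k$.

On $A$, (4) and (14) yield

$$\|\check g-g\|_\infty\le C(m^{-1/4}+T^{-d})=o(1/J).$$

Since $g$ is bounded in $C^d$ and $\|\psi_{j,k}\|_1\le C2^{-j/2}$, it follows that on $A$

$$|\hat\theta_{j,k}|\le|u_{j,k}|\le|\theta_{j,k}|+C2^{-j/2}\|\check g-g\|_\infty\le C2^{-j/2}(2^{-jd}+1/J).$$

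The father coefficients are bounded by (6). Summing over $j<J$ with the help of (4) gives $\|\hat g\|_\infty\le C$ on $A$. Moreover, (6) shows that $\|\hat g\|_2\ge\int\check g\ge\sqrt\epsilon/2$ on $A$ for large $n$. Hence $f_*\le C$ on $A$.

For every outcome, $\sqrt{f_*}$ is the absolute value of an element of $V_J$ with bounded $L^2$ norm. Thus $f_*\le CT$ by (4), which also disposes of small $n$. Factoring $f_*-f$ as a difference of squares, we obtain

$$E\|f_*-f\|_2^2\le C\,E\big\|\sqrt{f_*}-\sqrt f\big\|_2^2+CT^2P(A^c).$$

The last term is $O(1/n)$ when $k$ is large enough, and Theorem 1 completes the proof. ∎

*Proof of Corollary 2.* For $\alpha\ge1$ the left side of (7) is at least $5/9>1/p$, so Theorem 1 applies. Let $1/6\le\alpha<1$.

On the circle $B^\alpha_{p,q}$ embeds in $B^\alpha_{2,\infty}$. For $\alpha<1$ the latter space has the equivalent norm

$$\|f\|_2+\sup_{y\ne0}|y|^{-\alpha}\|f(\cdot+y)-f\|_2.$$

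The square root is Lipschitz on $[\epsilon,\infty)$, so $g$ is bounded in $B^\alpha_{2,\infty}$. Hence (15) holds with $p=2$, and the sum over blocks is $O(\Delta_n)$.

The triangle inequality in $L^2(I_i,T\,dy)$ gives

$$\big(\sqrt{T\pi_i}-g(x)\big)^2\le T\int_{I_i}\big(g(y)-g(x)\big)^2dy.$$

For each $x$, only a bounded number of terms in (13) are nonzero. Therefore

$$\|\bar g-g\|_2^2\le CT\int_{|y|\le C/T}\|g(\cdot+y)-g\|_2^2\,dy\le CT^{-2\alpha}\le Cn^{-3\alpha/2}.$$

This is $O(\Delta_n)$ because $\alpha\ge1/6$. Theorem 2 now gives (8). ∎
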